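# How Many Global Optima Can k-means Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for $k$-means list the Voronoi partitions of the data and keep the best one. We ask how many of these candidates can be exactly tied for the global optimum. For two clusters and $n$ distinct points of $\mathbb R^d$, repetitions allowed, the answer is $\Theta(n^d)$, a constant fraction of all hyperplane splits. Without repetitions we obtain $n^{d-1-o(1)}$ ties. For $k$ clusters we construct $n$-point sets with $\Omega(n^{d(k-1)-4k\sqrt d})$ optimal clusterings. Thus the exponent $dk$ in the classical bound on Voronoi partitions is asymptotically attained by the optimal partitions alone. On the line the answer is $\Theta(n^{\lfloor k/2\rfloor})$, about the square root of the number of candidates. Along the way we show that $n$ vectors in $\mathbb R^{d+1}$ can have order $n^d$ longest signed sums, which is best possible.

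## 1 Introduction

Fix a dimension $d$ and a number of clusters $k\ge2$. A dataset $S$ is a finite list of observations in $\mathbb R^d$. A partition of $S$ into $k$ nonempty, unlabelled clusters is *optimal* if it minimizes

$$\sum_{i=1}^k\sum_{p\in S_i}\|p-q_i\|^2,\qquad\text{where } q_i \text{ is the mean of } S_i .$$

Every optimal clustering is a Voronoi partition. Inaba, Katoh and Imai [9] showed that $n$ points have $O(n^{dk})$ such partitions, and derived an exact algorithm. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar [6] refine the enumeration in three cases: $k=2$, $k\le d$ and $d=1$. They also recommend the global optimum for discretizing a numeric attribute, regarding it as uniquely defined, unlike the output of a heuristic.

Small symmetric examples show that uniqueness can fail. We ask by how much: *how many of the enumerated candidates can be optimal at once?*

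Let $T_{d,k}(n)$ be the largest number of optimal $k$-clusterings of a set of at most $n$ points in $\mathbb R^d$. Let $W_{d,k}(n)\ge T_{d,k}(n)$ be the same maximum when each point may be repeated any number of times. In both cases we require at least $k$ distinct points. Our results are as follows.

| Case | Voronoi partitions | Optimal clusterings |
|---|---|---|
| $k=2$ | $O(n^d)$ | $W=\Theta(n^d)$ and $T\ge n^{d-1-o(1)}$ |
| $2k\le d$ | $O(n^{(k-1)(d+1)})$ | $T=\Omega(n^{(k-1)(d-2k+1)})$ |
| all $d,k$ | $O(n^{dk})$ | $T=\Omega(n^{d(k-1)-4k\sqrt d})$ and $W=\Omega(n^{d\lfloor k/2\rfloor})$ |
| $d=1$ | $\binom{n-1}{k-1}$ | $T$ and $W$ are $\Theta(n^{\lfloor k/2\rfloor})$ |

A dataset has only $O(n)$ real parameters, and each tie imposes an equation on them. These lower bounds therefore rest on exact identities, and constructing local optima or near-ties would not suffice.

Non-uniqueness of the optimum has been studied for probability distributions [4], where it governs the stability of clustering [3]. We know of no earlier work on the growth of $T$ or $W$ in fixed dimension. Bai, Fomin and Xu [1] show that finding *one* optimum for $d\ge3$ requires an exponent $\Omega(dk)$, assuming the hardness of Multicolored Clique. Our bounds concern listing *all* optima. They are unconditional, and their exponent is $(1-o(1))dk$ as $d,k\to\infty$.

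The closest geometric work is that of Manecke and Sanyal [10] on zonotopes with all vertices on a sphere. They conjecture that, in rank at least three, these come combinatorially from restrictions of reflection arrangements. Products of regular polygons give $n$ generators in $\mathbb R^D$ and order $n^{\lfloor D/2\rfloor}$ vertices on the circumsphere. We reach order $n^{D-1}$ by letting the remaining vertices lie inside.

## 2 Preliminaries

Write $f_k(S)$ for the optimal error. It is also the minimum of $\sum_{p\in S}\min_i\|p-q_i\|^2$ over all tuples of centers $q=(q_1,\dots,q_k)$. The first part of the next lemma is folklore.

**Lemma 1.** *Let $S$ contain at least $k$ distinct points.*

1. *For a minimizing tuple $q$, every observation has a unique nearest center, and each center is the mean of the observations nearest to it. Hence optimal clusterings correspond bijectively to minimizing tuples up to order, and they never separate equal observations.*
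2. *If $S$ has $n$ observations, counting repetitions, then some set of $n$ distinct points has the same number of optimal $k$-clusterings.*

*Proof.* Assign the observations to nearest centers in any way. No center is unused, since an unused center could be moved to an observation not occupied by a center, lowering the error. Each center is the mean of its cluster, again by minimality.

Suppose $p$ has nearest centers $q_i$ and $q_j$ with $i\ne j$. Moving $p$ from cluster $i$ to cluster $j$ must preserve the mean of cluster $j$, so $p=q_j=q_i$. Then some nearest-center assignment leaves $q_j$ unused, a contradiction.

For part 2, replace each group of equal observations by distinct nearby points with the same mean. Clusterings that keep all groups intact have their errors raised by a common constant. The others remain non-optimal by continuity. □

So $W_{d,k}(n)$ is at most the largest number of Voronoi partitions of $n$ points. This number is $O(n^{dk})$ by [9], and $O(n^{(d+1)(k-1)})$ by the linearization in [6, Theorem 5]. For $k=2$ it is at most $\sum_{i=1}^d\binom{n-1}{i}$ by [8].

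Suppose $S$ has $n$ observations and mean zero. A clustering with cluster sizes $n_i$ and cluster sums $s_i$ has error $f_1(S)-\sum_i\|s_i\|^2/n_i$. We call the subtracted term its *gain*. For a split in which one side has size $a$ and sum $s$, the gain is

$$\frac{n\|s\|^2}{a(n-a)}.\tag{1}$$

### 2.1 Signed Sums

A *signed sum* of $v_1,\dots,v_n$ is a vector $\sum_i\epsilon_iv_i$ with $\epsilon_i=\pm1$. The longest signed sums are vertices of the zonotope $\sum_i[-v_i,v_i]$. In $\mathbb R^{d+1}$ this zonotope has $O(n^d)$ vertices, a standard tool in fixed-rank quadratic maximization [5].

We write $\mathbb R^{m+1}=\mathbb Re\oplus\mathbb R^m$, where $e$ is the first coordinate vector.

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb Q^{d+1}$ be nonzero. Suppose that all signed sums have norm at most $1$, that one equals $e$, and that $2K\ge4$ sign vectors give norm $1$. Then $W_{d,2}(n)\ge K-1$.*

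*Proof.* Change signs so that $\sum v_i=e$. Since $\|e-2v_i\|\le1$, we have $w_i:=e\cdot v_i\ge\|v_i\|^2>0$. Write $v_i=w_i(e+p_i)$ with $p_i\in\mathbb R^d$. Then $\sum w_i=1$ and $\sum w_ip_i=0$. Take $Qw_i$ copies of $p_i$, where $Q$ is a common denominator of the $w_i$.

By Lemma 1, every optimal split comes from a proper nonempty set $A$ of indices. Put $w=\sum_Aw_i$ and $s=\sum_Aw_ip_i$. The gain of this split is $Q\|s\|^2/(w(1-w))$. The signed sum with plus signs on $A$ is $(2w-1)e+2s$, and its squared norm is

$$1+4\bigl(\|s\|^2-w(1-w)\bigr).$$

So the gain is at most $Q$, with equality exactly when the signed sum has norm $1$. Discarding the two constant sign vectors and identifying opposite ones leaves $K-1$ optimal splits. □

### 2.2 Trigonometric Charts of the Sphere

We want a grid of $N^m$ points lying exactly on a sphere, all obtained as sums from a stock of $O(N)$ vectors. Trigonometric polynomials provide one, because they are finite sums of functions of integer linear forms.

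For $y\in\mathbb R^m$ let $x(y)=(e+y)/\|e+y\|$. A *chart of order $r$* is a trigonometric polynomial $X:\mathbb R^m\to\mathbb R^{m+1}$, with integer frequencies, such that $\|X(y)\|=1$ for all $y$ and $X(y)=x(y)+O(\|y\|^r)$ near $0$.

Spherical coordinates give a chart of order $3$:

$$X(y)=\Bigl(\prod_{j\le m}\cos y_j\Bigr)e+\Bigl(\sin y_i\prod_{j<i}\cos y_j\Bigr)_{i=1}^m.\tag{2}$$

Higher orders follow from a commutator argument, of the kind used to prove density of polynomial loops in semisimple groups [11].

**Lemma 3.** *For $m\ge2$ there are charts of every order.*

*Proof.* The trigonometric polynomial maps $R:\mathbb R^m\to SO(m+1)$ with $R(0)=I$ form a group. Let $V_j$ consist of the skew-symmetric matrices $A(y)$, with entries homogeneous polynomials of degree $j$, such that some $R$ in this group equals $I+A+O(\|y\|^{j+1})$. Products show that $V_j$ is closed under addition. Commutators show that $[V_1,V_j]\subseteq V_{j+1}$.

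Put $a\wedge b=ba^T-ab^T$. For orthonormal $a,b$, the rotation $\exp(y_i\,a\wedge b)$ shows that $y_i\,a\wedge b\in V_1$. Since $m\ge2$, every vector of $a^\perp$ is a finite sum of unit vectors of $a^\perp$. Hence $V_1$ contains all skew-symmetric matrices of linear forms. For orthonormal $a,b,c$ we have $[a\wedge c,c\wedge b]=\pm a\wedge b$. By induction, $V_j$ contains all skew-symmetric matrices of forms of degree $j$.

Now let $X=x+E+O(\|y\|^{j+1})$ be a chart of order $j\ge3$, with $E$ homogeneous of degree $j$. Since $\|X\|=\|x\|=1$, we have $E\perp e$. Choose $R=I-e\wedge E+O(\|y\|^{j+1})$ in the group. Then $RX$ is a chart of order $j+1$. □

**Lemma 4.** *Let $X$ be a chart of order $r\ge3$. There are a finite set $L\subset\mathbb Z^m$ containing the standard basis, smooth curves $\Gamma_\ell:\mathbb R\to\mathbb R^{m+1}$ for $\ell\in L$, and a constant $c>0$, with these properties.*

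*(a) $X(y)=e+\sum_\ell\Gamma_\ell(\ell\cdot y)$ for all $y$.*

*(b) $\Gamma_\ell(0)=0$, $\Gamma_\ell'(0)\neq0$ and $\Gamma_\ell''(0)\cdot e<0$.*

*(c) If $\rho$ is small, $\|y\|\le\rho$ and all $|s_\ell|\le\rho$, then*

$$\Bigl(e+\sum_\ell\Gamma_\ell(s_\ell)\Bigr)\cdot(e+y)\le\|e+y\|-c\sum_\ell(s_\ell-\ell\cdot y)^2+O(\rho^r).$$

*Proof.* Let $L$ consist of the nonzero integer points of a cube $[-R,R]^m$, with $R\ge r$, that contains all frequencies of $X$. For $1\le j\le r$, the powers $(\ell\cdot y)^j$ span the forms of degree $j$. Indeed, a linear functional annihilating them gives a polynomial in $\ell$ of degree $j$ that vanishes on the whole grid, and hence is zero. By symmetry, $\sum_\ell(\ell\cdot y)^2$ is a positive multiple of $\|y\|^2$.

The Taylor polynomial $P$ of degree $r$ of $\phi(y)=\|e+y\|$ can therefore be written

$$P(y)=1+\sum_\ell g_\ell(\ell\cdot y),\qquad g_\ell(s)=2cs^2+O(s^3),$$

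with polynomials $g_\ell$ and $c>0$. Set

$$\Gamma^0_\ell(s)=g_\ell'(s)\,\ell+\bigl(g_\ell(s)-sg_\ell'(s)\bigr)e.$$

Since $x=\nabla\phi+(\phi-y\cdot\nabla\phi)e$, we have $e+\sum_\ell\Gamma_\ell^0(\ell\cdot y)=x(y)+O(\|y\|^r)$.

Expand $X(y)=e+\sum_\ell X_\ell(\ell\cdot y)$, where the $X_\ell$ are trigonometric polynomials in one variable vanishing at $0$. Let $\Delta_\ell$ be $X_\ell-\Gamma_\ell^0$ minus its Taylor polynomial of degree $r-1$. The subtracted polynomials, evaluated at $\ell\cdot y$, sum to zero, because $\sum_\ell(X_\ell-\Gamma^0_\ell)(\ell\cdot y)=O(\|y\|^r)$.

Thus $\Gamma_\ell=\Gamma_\ell^0+\Delta_\ell$ satisfies (a). It satisfies (b) because $\Delta_\ell(s)=O(s^r)$ with $r\ge3$. Finally, $g_\ell''\ge2c$ near $0$, so

$$\Gamma_\ell^0(s)\cdot(e+y)=g_\ell(s)+g_\ell'(s)(\ell\cdot y-s)\le g_\ell(\ell\cdot y)-c(s-\ell\cdot y)^2.$$

Summing over $\ell$ gives (c). □

## 3 Counting Global Optima

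### 3.1 Two Clusters ($k=2$)

Fix a chart of order $r\ge3$ and curves as in Lemma 4. Constants in this subsection may depend on them. For a large integer $N$, choose $\delta$ with $\frac12\le\delta N^{1+3/(r-2)}\le1$, and put $\tau=N\delta$. Then $\tau\to0$ and $\tau^r\le\delta^2/N$. Define

$$v_{\ell,j}=\tfrac12\bigl(\Gamma_\ell((j+1)\delta)-\Gamma_\ell(j\delta)\bigr)\qquad(\ell\in L,\ -N\le j<N),$$

$$v_*=e+\tfrac12\sum_\ell\bigl(\Gamma_\ell(\tau)+\Gamma_\ell(-\tau)\bigr).$$

The vectors $v_{\ell,j}$ are nonzero and have length $O(\delta)$, while $v_*=e+O(\tau)$. If $u=e+O(\tau)$, then (b) makes $s\mapsto\Gamma_\ell(s)\cdot u$ strictly concave on $[-\tau,\tau]$. For such $u$, therefore,

$$v_{\ell,j}\cdot u\ \text{ is strictly decreasing in } j.\tag{3}$$

For $t\in\{-N,\dots,N\}^L$, telescoping gives

$$x_t:=v_*+\sum_\ell\Bigl(\sum_{j<t_\ell}v_{\ell,j}-\sum_{j\ge t_\ell}v_{\ell,j}\Bigr)=e+\sum_\ell\Gamma_\ell(\delta t_\ell).$$

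Call $t$ *linear* if $t=(\ell\cdot z)_{\ell\in L}$ for some $z\in\mathbb Z^m$. There are $\Omega(N^m)$ linear $t$, and for each of them $x_t=X(\delta z)$ has norm exactly $1$.

**Lemma 5.** *There is a constant $c'>0$ such that the following holds for large $N$. Unless $t=t'$ and $t$ is linear,*

$$\Bigl\|\frac{x_t+x_{t'}}2\Bigr\|\le1-c'\delta^2\bigl(1+\|t-t'\|^2\bigr).$$

*Proof.* The midpoint $u=(x_t+x_{t'})/2$ equals $e+O(\tau)$, so it is a positive multiple of some $e+y$ with $y=O(\tau)$. Put

$$Q=\sum_\ell\bigl[(t_\ell-\ell\cdot y/\delta)^2+(t'_\ell-\ell\cdot y/\delta)^2\bigr].$$

Averaging (c) for $\delta t$ and $\delta t'$ gives

$$\|u\|\,\|e+y\|\le\|e+y\|-\tfrac c2\delta^2Q+O(\delta^2/N).\tag{4}$$

Let $\eta=(1+\max_\ell\|\ell\|)^{-2}$, and suppose $Q<\eta$. Let $z$ collect the entries of $t$ at the standard basis vectors. Then $\|z-y/\delta\|<\sqrt\eta$. Both $t_\ell$ and $t'_\ell$ are therefore at distance less than $1$ from the integer $\ell\cdot z$, so $t=t'$ is linear.

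In every other case $Q\ge\max(\eta,\|t-t'\|^2/2)$, and (4) proves the claim. □

**Theorem 1.** *For every $d\ge1$, the largest number of longest signed sums of $n$ vectors in $\mathbb R^{d+1}$ is $\Theta(n^d)$. Moreover, $W_{d,2}(n)=\Theta(n^d)$.*

*Proof.* The upper bounds were recalled in Section 2. For the lower bounds, take $m=d$, $r=3$ and the chart (2). Choose $\delta$ with $\cos\delta$ and $\sin\delta$ rational, which is possible because such angles are dense.

Let $u$ be a longest signed sum of our $2N|L|+1$ vectors. We may assume that $v_*$ has a plus sign, so $u=e+O(\tau)$. Flipping a sign cannot lengthen $u$, so each summand $\epsilon v$ satisfies $\epsilon v\cdot u\ge\|v\|^2>0$. By (3), the signs are those of some $x_t$. By Lemma 5, $t$ is linear.

The longest signed sums are therefore exactly the unit vectors $\pm x_t$ with $t$ linear. They are distinct because $X$ is injective near $0$. This proves the first assertion.

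Every $X(\delta z)$ is rational. So the requirements $x_t=X(\delta z)$, for linear $t$, form a rational linear system in the vectors $v_*,v_{\ell,j}$, and its rational solutions are dense among its real solutions. The remaining requirements are open: the vectors are nonzero, and all other signed sums have norm below $1$. We may therefore take all the vectors rational. Since $x_0=e$, Lemma 2 applies. □

The multiplicities in this dataset can be very large. To control the total number of observations, we give up one dimension and use charts of high order.

**Theorem 2.** *For every $d\ge2$ and $\varepsilon>0$, we have $T_{d,2}(n)=\Omega(n^{d-1-\varepsilon})$.*

*Proof.* For $d=2$, the rotations of an optimal split of a regular $n$-gon give at least $n/2$ optimal splits.

For $d\ge3$, take $m=d-1$ and a chart of order $r$ from Lemma 3. Put $\lambda=\sqrt{|L|/c'}$ and $M=\lceil\lambda/\delta\rceil$. The dataset consists of $M$ copies of $v_*$, $M$ copies of $-v_*$, and all the points $\pm Mv_{\ell,j}$. It has mean zero and $n=2M+4N|L|=O(1/\delta)$ observations.

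Let one side $A$ of a split have size $a=n/2+\beta$ and sum $Mu$. By (1), the gain is $4M^2G/n$, where

$$G=\frac{\|u\|^2}{1-4\beta^2/n^2}.$$

Let $A_{t,t'}$ consist of the copies of $v_*$, the points $Mv_{\ell,j}$ with $j<t_\ell$, and the points $-Mv_{\ell,j}$ with $j\ge t'_\ell$. For this side,

$$u=\frac{x_t+x_{t'}}2,\qquad\beta=\sum_\ell(t_\ell-t'_\ell).$$

If $t=t'$ is linear, then $G=1$. Otherwise $G<1$, by Lemma 5 and the estimate

$$\frac{4\beta^2}{n^2}\le\frac{|L|\,\|t-t'\|^2}{M^2}\le c'\delta^2\|t-t'\|^2.$$

It remains to show that every optimal split has a side $A_{t,t'}$. A side containing neither of the two repeated groups has $a=O(N)$ and $\|u\|=O(a\delta)$. It thus has $G=O(an\delta^2)=O(\tau)<1$.

An optimal split therefore separates the two groups. Let $A$ be the side containing $v_*$, so that $u=e+O(\tau)$. The difference of the two means is a positive multiple of $u$. By Lemma 1, $A=\{p:p\cdot u>b\}$ for some $b$, and (3) gives $A=A_{t,t'}$.

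We have found $\Omega(N^{d-1})$ optimal splits with $O(N^{1+3/(r-2)})$ observations. Take $r$ large and apply Lemma 1(2). □

### 3.2 From Two Clusters to $k$

Distant copies of a dataset multiply its ties, provided that giving two centers to each copy is optimal. This is always so.

**Lemma 6.** *With $h=\lfloor k/2\rfloor$, we have $T_{d,k}(hn+1)\ge T_{d,2}(n)^h$, and likewise for $W$.*

*Proof.* Center $S$ at the origin and put $B=f_1(S)-f_2(S)$. In a clustering with $j\ge2$ parts, apply (1) to each cluster against its complement. This gives $\|s_i\|^2/n_i\le B(1-n_i/|S|)$. Summing over $i$ shows that $f_j(S)\ge f_1(S)-(j-1)B$, which also holds for $j=1$.

Take $h$ translates of $S$, and one extra point if $k$ is odd. Place these groups so far apart that no optimal cluster meets two of them. The translates receive $j_1,\dots,j_h\ge1$ clusters with $\sum j_i\le2h$, so the error is at least $hf_1(S)-hB=hf_2(S)$. Every combination of optimal splits attains this value. □

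In particular, $W_{d,k}(n)=\Omega(n^{d\lfloor k/2\rfloor})$ and $T_{d,k}(n)\ge n^{(d-1)\lfloor k/2\rfloor-o(1)}$.

### 3.3 Few Clusters ($2k\le d$)

Independent pairs of clusters give only half of the exponent $dk$. To recover the other half, we let every pair of clusters exchange points. The optimal center tuples will be lattice configurations with a common Gram matrix. We find them by pigeonhole, as Behrend [2] found a sphere rich in lattice points.

**Proposition 1.** *Let $4\le2k\le d$ and $\eta>0$. For all large $N$, there is a dataset $S$ in $\mathbb R^d$ with $O(N)$ observations, with $\Omega(N^{(k-1)(d-2k+1)})$ optimal $k$-clusterings, and with $f_k(S)<\eta f_{k-1}(S)$.*

*Proof.* Put $m=d-k+1$ and work in $\mathbb R^k\oplus\mathbb R^m$. Let $b_1,\dots,b_k$ be the standard basis of $\mathbb R^k$, and let $\nu_{ij}=(b_i-b_j)/2$. The first $k$ coordinates of every observation will sum to $1$, so the data lie in an affine subspace of dimension $d$.

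We first fix a large integer $\lambda$, and then a small $\tau$ with $1/\tau$ an integer. Put $\delta=\tau/N$. Within this proof, implied constants depend only on $d$ and $k$.

*Step 1: the intended centers.* There are $\Omega(N^{m(k-1)})$ tuples $u_1,\dots,u_k\in\delta\mathbb Z^m$ with $\sum u_i=0$ and $\|u_i\|\le\tau/3$. The Gram matrix of such a tuple is determined by $\binom k2$ entries, each with $O(N^2)$ possible values. So some family $U$ of $\Omega(N^{(k-1)(d-2k+1)})$ tuples shares one Gram matrix.

Write $\rho_i=\|u_i\|^2$ and $\rho_{ij}=\|u_i-u_j\|^2$ for the common values. We will make the centers $q_i=b_i+u_i$ optimal for every $u\in U$.

*Step 2: the data.* Let $L\subset\mathbb Z^m$ consist of the coefficient vectors of the forms $y_a$ and $y_a\pm y_b$ with $a<b$. We have $\sum_\ell(\ell\cdot y)^2=(2m-1)\|y\|^2$. We also have the following identity, familiar from Waring's problem:

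$$6\|y\|^4=\sum_{a<b}\bigl[(y_a+y_b)^4+(y_a-y_b)^4\bigr]+(8-2m)\sum_ay_a^4.$$

Together these give even polynomials $g_{ij\ell}$, of degree at most $4$ and vanishing at $0$, with

$$P_{ij}(y):=\Bigl(\frac1k+2\rho_{ij}\Bigr)\|y\|^2-\|y\|^4=\sum_\ell g_{ij\ell}(\ell\cdot y).$$

Their coefficients are bounded, and $g''_{ij\ell}\ge\kappa$ on $[-\tau_0,\tau_0]$, for positive $\kappa,\tau_0$ depending only on $d,k$. Define the following quantities, all symmetric in $i,j$:

$$\gamma_{ij}=\sum_\ell\bigl(\tau g'_{ij\ell}(\tau)-g_{ij\ell}(\tau)\bigr),\qquad
\theta_{ij}=\frac{\rho_{ij}}k-\rho_{ij}^2-\gamma_{ij},\qquad
c_{ij}=\frac{b_i+b_j}2+\frac{\rho_i-\rho_j}2\,\nu_{ij}.$$

For each $i<j$, include the $K=2N|L|$ pairs of *light* observations $c_{ij}\pm v$, where

$$v=\frac\lambda\delta\int_{t\delta}^{(t+1)\delta}g''_{ij\ell}(s)\,(\ell-s\nu_{ij})\,ds\qquad(\ell\in L,\ -N\le t<N).$$

Put $H=4\lambda N/\tau$ and $M=H-(k-1)K$. For each $i$, include $M$ copies of the point $a_i$ defined by

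$$Ma_i+K\sum_{j\ne i}c_{ij}=H\bar a_i,\qquad\bar a_i=b_i+\frac12\sum_{j\ne i}\theta_{ij}\nu_{ij}.$$

There are $kH$ observations in all. Since $K/H=O(\tau)$, we have $M\ge H/2$ and $a_i=b_i+O(\tau)$.

*Step 3: localization.* The centers $b_1,\dots,b_k$ have error $O(H\tau^2+N\lambda^2)=O(H\lambda\tau)$. With only $k-1$ centers, two of the $a_i$ share a nearest center, so the error is at least $M/2$. This gives $f_k<\eta f_{k-1}$ for small $\tau$.

It also shows that a minimizing tuple has a center within $O(\sqrt{\lambda\tau})$ of each $a_i$. After reordering, the tuple therefore lies in

$$\mathcal N=\{q:\|q_i-b_i\|\le\tau^{1/3}\text{ for all }i\}.$$

From now on let $q\in\mathcal N$. The center nearest to $a_i$ is $q_i$. For a light observation $p$ of the pair $ij$, and $l\ne i,j$, we have $\|p-q_l\|^2-\|p-q_i\|^2=1+O(\lambda\tau^{1/3})>0$. So $p$ is served by $q_i$ or $q_j$.

*Step 4: a lower bound on the error.* Write $q_i=b_i+\xi_i+u_i$, with $\xi_i\in\mathbb R^k$ and $u_i\in\mathbb R^m$. Here $u$ need not belong to $U$. For each pair put

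$$\alpha_{ij}=1+\nu_{ij}\cdot(\xi_i-\xi_j),\qquad y_{ij}=\frac{u_i-u_j}{\alpha_{ij}},\qquad\sigma_{ij}=\|y_{ij}\|^2-\rho_{ij},$$

$$2\omega_{ij}=\|c_{ij}-q_j\|^2-\|c_{ij}-q_i\|^2.$$

We omit the indices $ij$ when they are clear. For small $\tau$ we have $\frac12\le\alpha\le2$ and $|\ell\cdot y|\le\tau_0$.

The two observations $c\pm v$ together contribute

$$\|c-q_i\|^2+\|c-q_j\|^2+2\|v\|^2-2\max\bigl(|v\cdot(q_i-q_j)|,|\omega|\bigr).$$

Hence the total error is

$$F(q)=\mathrm{const}+H\sum_i\|q_i-\bar a_i\|^2-2\sum_{i<j}\sum_v\max\bigl(|v\cdot(q_i-q_j)|,|\omega|\bigr).\tag{5}$$

For $g=g_{ij\ell}$ and $|x|\le\tau_0$,

$$\int_{-\tau}^\tau g''(s)|x-s|\,ds\le2g(x)+2\tau g'(\tau)-2g(\tau).$$

For $|x|\le\tau$ this is an equality, by integration by parts. Otherwise the left side is $2|x|g'(\tau)$, and the inequality follows from convexity.

Now $v\cdot(q_i-q_j)$ is the average of $\lambda\alpha g''(s)(\ell\cdot y-s)$ over the interval defining $v$. Therefore, for each pair $i<j$,

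$$\begin{aligned}
2\sum_v\max\bigl(|v\cdot(q_i-q_j)|,|\omega|\bigr)
&\le\frac H2\sum_\ell\int_{-\tau}^\tau\max\Bigl(\alpha g''(s)|\ell\cdot y-s|,\frac{|\omega|}\lambda\Bigr)ds\\
&\le H\Bigl(\alpha P(y)+\alpha\gamma+\frac{|L|\omega^2}{\kappa\lambda^2}\Bigr).
\end{aligned}\tag{6}$$

The last step uses $\int_{\mathbb R}\bigl(|\omega|/\lambda-\alpha\kappa|s|\bigr)_+ds=\omega^2/(\alpha\kappa\lambda^2)$.

Substitute (6) in (5), and use the identities

$$\sum_i\|q_i-\bar a_i\|^2=\mathrm{const}+\sum_i\|\xi_i\|^2+\sum_i\|u_i\|^2-\sum_{i<j}\theta\alpha,$$

$$k\sum_i\|u_i\|^2=\Bigl\|\sum_iu_i\Bigr\|^2+\sum_{i<j}\alpha^2(\rho+\sigma),\qquad P(y)=\frac{\rho+\sigma}k+\rho^2-\sigma^2.$$

By the choice of $\theta$, this gives $F(q)\ge F_0+H\Phi(q)$, where $F_0$ does not depend on $q$ and

$$\Phi=\sum_i\|\xi_i\|^2+\frac1k\Bigl\|\sum_iu_i\Bigr\|^2+\sum_{i<j}\Bigl[\frac\rho k(\alpha-1)^2+\frac\alpha k(\alpha-1)\sigma+\alpha\sigma^2-\frac{|L|\omega^2}{\kappa\lambda^2}\Bigr].$$

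*Step 5: $\Phi$ is nonnegative.* Let $\Psi=\sum\|\xi_i\|^2+\|\sum u_i\|^2+\sum\sigma^2$. We have

$$\frac\alpha k|(\alpha-1)\sigma|\le\frac\alpha2\sigma^2+\frac{(\alpha-1)^2}{k^2},\qquad\sum_{i<j}(\alpha-1)^2\le\frac k2\sum_i\|\xi_i\|^2.$$

It follows that

$$\Phi\ge\frac\Psi{2k}-\frac{|L|}{\kappa\lambda^2}\sum_{i<j}\omega^2.$$

To bound $\omega$, note that $\|u_i-u_l\|^2=\rho_{il}+O(\sqrt\Psi)$ and

$$k\bigl(\|u_i\|^2-\|u_j\|^2\bigr)=\sum_l\bigl(\|u_i-u_l\|^2-\|u_j-u_l\|^2\bigr)+2(u_i-u_j)\cdot\sum_lu_l.$$

Comparing with the same identity for a member of $U$ gives $\|u_i\|^2-\|u_j\|^2=\rho_i-\rho_j+O(\sqrt\Psi)$. The definition of $c_{ij}$ gives

$$2\omega=(\rho_i-\rho_j)-\bigl(\|u_i\|^2-\|u_j\|^2\bigr)+O\bigl(\|\xi_i\|+\|\xi_j\|\bigr).$$

Thus $\omega^2=O(\Psi)$. So $\Phi\ge0$ once $\lambda$ is large enough in terms of $d$ and $k$.

*Step 6: equality.* Let $q_i=b_i+u_i$ with $u\in U$. Then $\alpha=1$ and $\sigma=\omega=0$, so $\Phi=0$. Each $\ell\cdot y$ lies in $\delta\mathbb Z\cap[-\tau,\tau]$, so $\ell\cdot y-s$ does not change sign inside any interval defining a vector $v$. Both inequalities in (6) are then equalities, and $F(q)=F_0$.

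All $|U|$ tuples are therefore global minimizers. By Lemma 1 they give distinct optimal clusterings. □

**Theorem 3.** *If $2k\le d$, then $T_{d,k}(n)=\Omega(n^{(k-1)(d-2k+1)})$. For all $d$ and $k$,*

$$T_{d,k}(n)=\Omega\bigl(n^{d(k-1)-4k\sqrt d}\bigr).$$

*Proof.* The first bound follows from Proposition 1 and Lemma 1(2).

The second is trivial for $d\le16$. Otherwise put $h=\lceil k/\sqrt d\rceil$, and write $k=k_1+\dots+k_h$ with $1\le k_i\le\sqrt d+1$. If $k_i=1$, take a single point. If $k_i\ge2$, take the dataset of Proposition 1 for $k_i$ clusters, scaled so that $f_{k_i-1}=1$ and $f_{k_i}<1/k$.

Place these groups so far apart that no optimal cluster meets two of them. Giving group $i$ exactly $k_i$ clusters costs less than $1$ in total, whereas any other allocation costs at least $1$. The numbers of optimal clusterings therefore multiply. The resulting exponent is at least

$$(k-h)(d-3\sqrt d)\ge d(k-1)-4k\sqrt d.$$

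Lemma 1(2) removes the repetitions. □

### 3.4 One Attribute ($d=1$)

On the line, neighboring cuts constrain each other. The reason is the Monge inequality behind the fast dynamic programs for this problem (see [7]). We need its strict form.

**Lemma 7.** *Let $A,B,C$ be nonempty lists of reals, with $A$ strictly to the left of $B$, and $B$ strictly to the left of $C$. Then*

$$f_1(A\cup B)+f_1(B\cup C)<f_1(A\cup B\cup C)+f_1(B).$$

*Proof.* Let $\mu$ be the mean of $A\cup B\cup C$, and let $\nu$ be the mean of $B$. By reflection we may assume $\mu\le\nu$. The mean of $B\cup C$ exceeds $\nu$, so

$$f_1(B\cup C)<f_1(B)+\sum_{p\in C}(p-\nu)^2\le f_1(B)+\sum_{p\in C}(p-\mu)^2.$$

Now add $f_1(A\cup B)\le\sum_{p\in A\cup B}(p-\mu)^2$. □

**Theorem 4.** *Both $T_{1,k}(n)$ and $W_{1,k}(n)$ are $\Theta(n^{\lfloor k/2\rfloor})$. Moreover, $T_{1,2}(n)=W_{1,2}(n)=n-1$.*

*Proof.* An optimal clustering cuts the $n$ sorted distinct values at positions $0<t_1<\dots<t_{k-1}<n$. Suppose two optimal cut sequences satisfy $t_i<t_i'$ and $t'_{i+1}<t_{i+1}$. Exchanging their tails after position $i$ lowers the sum of their errors by Lemma 7, which is impossible.

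So the pairs $(t_i,t_{i+1})$ that occur in optimal clusterings form a chain in the coordinatewise order. Each is determined by its sum, and there are fewer than $2n$ of them. Group the cuts into consecutive pairs, with one cut left over when $k$ is even. This gives $W_{1,k}(n)\le(2n)^{\lfloor k/2\rfloor}$.

For the lower bound, take

$$p_i=\sqrt{(i-1)(n-i+1)}-\sqrt{i(n-i)}\qquad(1\le i\le n).$$

Up to scale, these are the means of the $n$ equiprobable intervals of Student's $t_2$ distribution. They increase strictly because $a\mapsto\sqrt{a(n-a)}$ is strictly concave. The first $a$ of them sum to $-\sqrt{a(n-a)}$, so by (1) every one of the $n-1$ possible cuts has gain $n$. This settles $k=2$, and Lemma 6 gives the lower bound for all $k$. □

### 3.5 A Worked Example

We spell out Theorem 1 in the plane. The chart is

$$X(y)=\cos y_1\cos y_2\;e+(\sin y_1,\ \cos y_1\sin y_2).$$

The proof of Lemma 4 works with just four directions, $L=\{(1,0),(0,1),(1,1),(1,-1)\}$, and $g_\ell(s)=s^2/6$. It gives $\Gamma_\ell(s)=\frac s3\ell-\frac{s^2}6e+\Delta_\ell(s)$, where

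$$\Delta_{(1,0)}(s)=(\sin s-s,\ 0),\qquad\Delta_{(0,1)}(s)=0,$$

$$\Delta_{(1,\pm1)}(s)=\tfrac12\Bigl(\cos s-1+\frac{s^2}2\Bigr)e\pm\tfrac12\,(0,\ \sin s-s).$$

For large $N$ and $\delta\approx N^{-4}$, we obtain a dataset with at most $8N+1$ distinct points. Its optimal splits correspond to the nonzero $z\in\mathbb Z^2$ with $|z_1|+|z_2|\le N$, so there are $2N^2+2N$ of them. Lines split the data in at most $\binom{8N+1}2=32N^2+4N$ ways. More than one candidate in sixteen is thus a global optimum.

## 4 Conclusion

We have determined the order of the number of global optima on the line, and for two clusters in every dimension when repetitions are allowed. In general the exponent is $(1-o(1))dk$ as $d,k\to\infty$. For listing all optimal clusterings, Voronoi enumeration is therefore asymptotically optimal in the exponent.

Two gaps remain. For sets without repetitions and $d\ge2$, we only place $T_{d,2}(n)$ between $n^{d-1-o(1)}$ and $O(n^d)$. We do not know whether $T_{2,2}(n)$ is superlinear. The exact exponent for fixed $d\ge2$ and $k\ge3$ is also open.
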